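# Recovering the Active Variables of an Increasing Function: a Proof with One Polynomial

Claude

*Autonomous unpublished manuscript*

**Abstract**

Foucart showed that if a coordinatewise increasing function of $N$ variables depends on at most $s$ of them, then these can be located from about $s^2\log^2(N)$ explicit nonadaptive samples by solving a linear feasibility problem. This note gives a direct proof, for the same samples and the same feasibility problem. A solution with the wrong support would produce a nonzero polynomial with more roots than its degree. No lemma on coherence, disjunctiveness, selectivity, or separability is needed.

*Key words and phrases:* Active variables, nonadaptive sampling, group testing, linear feasibility, polynomials over finite fields.

*AMS classification:* 65D15, 41A63, 11T71.

## 1 Introduction

This note concerns functions on $[0,1]^N$ of the form

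$$(1)\qquad F(x)=f\big((x_k)_{k\in S}\big),\qquad S\subseteq[1:N],\quad |S|\le s,$$

where both $f$ and the set $S$ of active variables are unknown. Their approximation from point values was studied by DeVore, Petrova, and Wojtaszczyk [3]. For coordinatewise increasing $f$, Foucart [4, Theorem 1] proved that $S$ can be read off any solution of a linear feasibility problem built from $m\asymp s^2\log^2(N)$ explicit nonadaptive samples. Here and below, $\log$ has base 2.

The proof in [4] passes through four properties of the matrix that lists the evaluation points. A coherence estimate due to DeVore [2] gives disjunctiveness, which in turn gives strong selectivity and separability. Strong selectivity places the support of a solution inside $S$, and separability upgrades this inclusion to an equality. See also the chapter on group testing in [5].

A shorter proof, the shortest that we know of, can be assembled from the group testing literature, where the matrix goes back to Kautz and Singleton [8]. It has four steps.

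1. Bound the overlap of any two columns.
2. Add up these bounds to obtain disjunctiveness, meaning that no column is covered by $s$ others.
3. Use disjunctiveness to put each inactive variable in a negative test, which excludes it from the support.
4. Use disjunctiveness again to separate each active variable from the other active ones in a positive test, which, given Step 3, forces it into the support.

Steps 1 and 2 come from [8]. Steps 3 and 4 are the standard analysis of the linear program of Malioutov and Malyutov [9], which has the same constraints as the feasibility problem together with an $\ell_1$ objective.

Our aim is to replace these four steps by one application of the fact that a nonzero polynomial over a field has no more roots than its degree. This fact is already needed for Step 1 alone. We apply it to a product indexed by the *smaller* of two sets, the true support and the computed one. Wrongly included and wrongly omitted variables are then ruled out at the same time, and no intermediate property of the matrix has to be established.

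Both devices have precedents. Products of polynomial differences describe unions of graphs in the work of Ar, Lipton, Rubinfeld, and Sudan [1]. Inan, Kairouz, Wootters, and Özgür [7, Appendix A] use such a product to analyze the Kautz–Singleton matrix for a random set $S$. An exchange of the roles of two supports appears in Greferath and Rößing [6], who relate disjunctiveness to uniqueness among supports of arbitrary size. What this note contributes is their combination into a one-step proof of Foucart's theorem.

Section 2 converts samples into tests. Section 3 states and proves the theorem. The appendix comments on the hypotheses and is not needed for the proof.

## 2 Increasing Functions — From Samples to Tests

We call $f$ coordinatewise increasing if it is strictly increasing in each of its variables. For $R\subseteq[1:N]$, let $\mathbb 1_R\in\{0,1\}^N$ be the indicator vector of $R$. Then

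$$(2)\qquad F(\mathbb 1_R)>F(0)\iff R\cap S\neq\emptyset .$$

Indeed, pass from $0$ to $\mathbb 1_R$ by raising one coordinate at a time. Each coordinate in $S$ strictly increases the value of $F$, and every other coordinate leaves it unchanged. This observation is [4, (9)]. As in [4], it is the only property of $F$ that is used.

## 3 Increasing Functions — Nonadaptive Recovery

The following is [4, Theorem 1], with its constants made explicit.

**Theorem 1.** Let $N\ge2$ and $s\ge1$ be integers and let $p\ge s\log(N)$ be a prime. Let $F$ satisfy (1) with a coordinatewise increasing $f$. Sample $F$ at $0$ and at the $m=p^2$ rows of the matrix $T$ given in (4). Then the linear feasibility problem (6) has a solution, and every solution has support exactly $S$. A solution can be found with $O(pN\log(N))$ arithmetic operations and comparisons. For the smallest admissible prime,

$$s^2\log^2(N)\le m\le 4s^2\log^2(N).$$

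Subsection 3.1 defines and counts the samples. Subsection 3.2 proves the assertions about recovery.

### 3.1 Sampling scheme

Put $d=\lceil\log_p(N)\rceil$, so that $N\le p^d$ and

$$(3)\qquad s(d-1)<s\log_p(N)\le s\log(N)\le p .$$

For $k\in[1:N]$, write $k-1=c_0+c_1p+\dots+c_{d-1}p^{d-1}$ in base $p$, and identify the $k$th variable with the polynomial $c_0+c_1X+\dots+c_{d-1}X^{d-1}$ over the field $\mathbb Z_p$. The variables thus become $N$ distinct polynomials of degree less than $d$. The test matrix has a row for each point $(i,j)\in\mathbb Z_p^2$ and a column for each variable $g$, with entries

$$(4)\qquad T_{(i,j),g}=\begin{cases}1,&\text{if } g(i)=j,\\ 0,&\text{otherwise.}\end{cases}$$

Row $(i,j)$ is the indicator vector of $R_{i,j}=\{g: g(i)=j\}$. When $N=p^d$, this is the matrix of [4, (14)], and our hypothesis on $p$ is the condition $m\ge s^2\log^2(N)$ imposed there. For other values of $N$, we have kept the first $N$ columns of that matrix.

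Bertrand's postulate states that $[t,2t]$ contains a prime for every real $t\ge1$. Taking $t=s\log(N)$ gives the bounds on $m$ in Theorem 1.

### 3.2 Recovery algorithm

For a set $A$ of variables, denote the union of their graphs by

$$\Gamma(A)=\{(i,g(i)) : g\in A,\ i\in\mathbb Z_p\}.$$

By (2), the samples reveal the set

$$(5)\qquad I_1:=\{(i,j):F(\mathbb 1_{R_{i,j}})>F(0)\}=\Gamma(S).$$

With $I_0=\mathbb Z_p^2\setminus I_1$, the feasibility problem of [4, (18)] is

$$(6)\qquad \text{find } z\in\mathbb R^N\quad\text{subject to}\quad z\ge0,\quad (Tz)_{I_0}=0,\quad (Tz)_{I_1}\ge1 .$$

**Proof of Theorem 1.** For $z\ge0$, the entry $(Tz)_{(i,j)}=\sum_{g:\,g(i)=j}z_g$ is positive exactly when $(i,j)\in\Gamma(\operatorname{supp}z)$. Hence the integer vector $\mathbb 1_S$ solves (6), and the support $S'$ of any solution satisfies $\Gamma(S')=I_1=\Gamma(S)$.

Suppose that $S'\ne S$, and name these two sets $A$ and $B$ so that $|A|\le|B|$. Then $|A|\le|S|\le s$, and there is some $h\in B\setminus A$. The polynomial

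$$(7)\qquad P=\prod_{g\in A}(h-g)\in\mathbb Z_p[X]$$

is nonzero because none of its factors is zero, and $\deg P\le s(d-1)<p$ by (3). Yet for every $i\in\mathbb Z_p$, the point $(i,h(i))$ lies in $\Gamma(B)=\Gamma(A)$, so some factor vanishes at $i$. Thus $P$ has $p$ roots, a contradiction. Therefore $S'=S$.

For the operation count, let $K$ be the set of variables whose graphs lie in $I_1$. Since $S\subseteq K$, we have $\Gamma(K)=I_1$, so $\mathbb 1_K$ solves (6). To find $K$, evaluate each of the $N$ polynomials at the $p$ elements of $\mathbb Z_p$ and compare the corresponding samples with $F(0)$. This takes $O(pNd)=O(pN\log(N))$ operations. $\square$

Computing $K$ is the classical cover decoder of group testing, described for instance in [7, Section II]. Any other method of solving (6) is equally valid, since all solutions have the same support. Once the samples are taken, the recovery does not use $s$.

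**Appendix.** Two examples show that the short proof gives nothing away in its hypotheses.

*The degree condition.* The proof that $S'=S$ uses only $N\le p^d$ and $s(d-1)<p$, which is the classical Kautz–Singleton condition. For $N=p^d$, this inequality is also necessary. Suppose that $s(d-1)\ge p$, and partition $\mathbb Z_p$ into at most $s$ nonempty blocks $J$, each of size at most $d-1$. Let $S$ consist of the polynomials $\prod_{i\in J}(X-i)$, and take $F(x)=\sum_{g\in S}x_g$. The zero polynomial is not in $S$, but its graph lies in $\Gamma(S)$. Hence $\mathbb 1_{S\cup\{0\}}$ solves (6) and has the wrong support.

*Strict monotonicity.* The word "increasing" has to be read strictly, both here and in [4, Theorem 1]. Consider the nondecreasing function $F(x)=x_1x_2$. Its active variables are identified with the constant polynomials $0$ and $1$, so no set $R_{i,j}$ contains both. All samples of $F$ therefore vanish, and they cannot distinguish $F$ from the zero function.
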